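\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Dual Gradient Methods for Convex Regression Can Need Exponentially Many Iterations on Random Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex regression (CR) fits a convex function to $N$ observations in $\R^n$ by solving a quadratic program. The parallel method P-APG of Aybat and Wang applies accelerated gradient ascent to the dual of a regularized program, and it has a sublinear error bound. Dual gradient ascent was later shown to converge linearly, with a rate constant of unknown size. We prove that this constant is exponentially small in $N$, with high probability, when $n\ge2$ is fixed and the covariates are uniform on a cube. For every $\epsilon$ between $e^{-cN}$ and $N^{-4}$ there are bounded responses, chosen after the covariates, on which P-APG needs $N^{-O(1)}/\epsilon$ iterations to compute the fitted values and subgradients within $\epsilon$. The bound survives restarts, continuation and backtracking, provided that step sizes are polynomially bounded. For the unmodified method with its best regularization parameter, the worst-case error in the fitted values after $k$ iterations is $k^{-2/3}$ up to factors polynomial in $N$, for $N^{O(1)}\le k\le e^{cN}$. For $n=1$ the dual is polynomially conditioned.
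\end{abstract}

\section{Introduction}
In \emph{convex regression} (CR) one observes $\bar y_i=f_0(x_i)+\varepsilon_i$ at points $x_1,\dots,x_N\in\R^n$, and estimates $f_0$ knowing only that it is convex. Models of this kind are used for utility functions, value functions and performance measures of queues. We call $\{x_i\}$ the \emph{design} and $\bar y$ the \emph{response}. The least squares estimator~\cite{LG,SS} is obtained from the quadratic program (QP)
\begin{equation}\label{qp}
\min_{y\in\R^N,\ \xi\in\R^{Nn}}\ \tfrac12\norm{y-\bar y}^2
\quad\text{s.t.}\quad y_i-y_j-\xi_j^T(x_i-x_j)\ge0,\quad 1\le i\ne j\le N .
\end{equation}
Let $(y^*,\xi^*)$ be its optimal solution of least norm.

To cope with the $N(N-1)$ constraints, Aybat and Wang~\cite{AW14} add the term $\frac\gamma2\norm\xi^2$, split the observations into $K$ blocks, and dualize the constraints that join different blocks. Their method, P-APG, runs accelerated gradient ascent on the dual while the blocks are solved in parallel. With the best $\gamma$, their Theorem~2 gives $\norm{y_k-y^*}=O(k^{-1/3})$ after $k$ iterations. In~\cite{AW16} they improve this to $O(k^{-1/2})$ and introduce continuation in $\gamma$. Other approaches use augmented Lagrangians~\cite{MCIS,LST} or discard constraints~\cite{SB}.

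Chen and Mazumder~\cite{CM} showed that gradient ascent and certain active set methods converge \emph{linearly} on the dual of the regularized QP. Their constant depends only on the design and on $\gamma$. If it were inverse polynomial, then restarting P-APG as in~\cite{NNG} would reach accuracy $\epsilon$ in $\mathrm{poly}(N,1/\gamma)\log(1/\epsilon)$ iterations. This looks plausible for the random designs assumed in~\cite{AW14}. In such a design any $n+1$ points span a simplex of inverse polynomial volume, and restarted first-order methods have polynomial bounds on totally unimodular linear programs~\cite{Hinder} and on random ones~\cite{Xiong}. General lower bounds such as~\cite{OX} do not decide the question, because they are free to choose the constraint matrix.

In this paper we show that the improvement is impossible for every fixed $n\ge2$. The main result, Theorem~\ref{main}, holds with high probability over a random design, for responses chosen after the design. It says that the $(\gamma\delta)^{-1/2}$ complexity of~\cite{AW14} for a $\delta$-optimal dual solution is tight, up to polynomial factors in $N$, until $\delta$ is exponentially small. Restarts, continuation and backtracking with polynomially bounded steps still need exponentially many iterations. Theorem~\ref{exponent} shows that the exponents $1/3$ and $1/2$ above can be raised to $2/3$, and no further, if factors polynomial in $N$ are allowed. Theorem~\ref{line} shows that restarts do succeed when $n=1$.

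The proof finds in the design a chain of $\Omega(N)$ affine pieces whose bends are forced to grow geometrically. The relation between bends and forces is Maxwell's (see~\cite{Wh}), and reading multipliers as mean-preserving transports goes back to~\cite{St}. Br\"uckerhoff and Juillet~\cite{BJ} showed, with specially constructed measures, that such transports are unstable in dimension two and higher. Lemma~\ref{plateau} can be viewed as a quantitative counterpart on a random point set. After describing the class of algorithms, we construct the chain, locate it in the design, and derive the three theorems.

\section{Methodology}
Assume that $n$ is fixed and that $x_1,\dots,x_N$ are i.i.d. on $[-1,1]^n$, with a bounded density that is bounded away from zero on some ball. The indices are split, independently of the design, into $K$ blocks of equal size, where $2\le K\le N$. The case $K=N$ gives the dual used in~\cite{CM}. We write w.h.p. for ``with probability tending to one as $N\to\infty$''. The constants $c>0$ and those in $O(\cdot)$ depend only on $n$ and the density. Unmarked norms are Euclidean, and always $0<\gamma\le1$.

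\subsection{Dual Decomposition and Restarted APG}
Write $\eta=(y,\xi)$ and write the constraints of \eqref{qp} as $A\eta=A_1y+A_2\xi\ge0$. Let $(y(\gamma),\xi(\gamma))$ minimize $F_\gamma(\eta):=\frac12\norm{y-\bar y}^2+\frac\gamma2\norm\xi^2$ under these constraints, with optimal value $g_\gamma^*$. Let $C$ consist of the \emph{cross} rows of $A$, those $(i,j)$ with $i$ and $j$ in different blocks. The remaining rows define a cone $Q_1$. The dual function and the dual gap are
\begin{equation}\label{dual}
g_\gamma(\theta):=\min_{\eta\in Q_1}\{F_\gamma(\eta)-\theta^TC\eta\},\qquad \Delta_\gamma(\theta):=g_\gamma^*-g_\gamma(\theta).
\end{equation}
The gradient of $g_\gamma$ is Lipschitz with constant $L_g=\sigma_{\max}^2(C)/\gamma$. The column of $C$ for $y_1$ has at least $N$ entries $\pm1$, and $\norm{A\eta}^2=O(N)\norm\eta^2$. Hence $N/\gamma\le L_g=O(N/\gamma)$.

Let $\theta\ge0$ and let $(y,\xi)$ be the minimizer in \eqref{dual}. Strong convexity gives
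\begin{equation}\label{sc}
\norm{y-y(\gamma)}^2+\gamma\norm{\xi-\xi(\gamma)}^2\le2\Delta_\gamma(\theta).
\end{equation}
Appending the multipliers of $Q_1$ to $\theta$ gives a vector $\Theta\ge0$ with $y-\bar y=A_1^T\Theta$ and $\gamma\xi=A_2^T\Theta$, that is,
\begin{equation}\label{kkt}
y_j-\bar y_j=\sum_i\Theta_{ji}-\sum_i\Theta_{ij},\qquad \gamma\xi_j=-\sum_i\Theta_{ij}(x_i-x_j).
\end{equation}
Conversely, if $U\ge0$ is indexed by all rows and $u$ is its cross part, then
\begin{equation}\label{full}
g_\gamma(u)\ge\min_\eta\{F_\gamma(\eta)-U^TA\eta\}.
\end{equation}
Linear convergence is governed by the \emph{growth constant} $\mu_\gamma$ of the design. It is the largest $\mu$ such that
\[
\Delta_\gamma(\theta)\ge\tfrac\mu2\dist\big(\theta,\ \arg\max\nolimits_{\theta'\ge0}g_\gamma(\theta')\big)^2\qquad\text{for all $\bar y$ and all $\theta\ge0$.}
\]

Figure~\ref{alg} displays the methods that we consider. P-APG is a single stage with steps $1/L_g$, and projected gradient ascent ends the stage after every iteration. All choices may be adaptive. The output $(y_k,\xi_k)$ is the minimizer in \eqref{dual} at $\theta_k$, for the current $\gamma$.

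\begin{figure}[h]
\begin{framed}\small
\textbf{Algorithm R-APG}$(\bar\alpha)$\\
Start from $\theta_0=0$ and run any number of stages.\\
Iteration 0 of a stage: choose $\gamma\in(0,1]$, and set $\tilde\theta_1=\theta_0$, $\tau_1=1$, $\alpha_0=\bar\alpha$.\\
Iteration $k\ge1$ of a stage:
\begin{enumerate}
\item $\theta_k=\big(\tilde\theta_k+\alpha_k\nabla g_\gamma(\tilde\theta_k)\big)_+$, for any $\alpha_k\in(0,\alpha_{k-1}]$ such that\\
$g_\gamma(\theta_k)\ge g_\gamma(\tilde\theta_k)+\nabla g_\gamma(\tilde\theta_k)^T(\theta_k-\tilde\theta_k)-\norm{\theta_k-\tilde\theta_k}^2/(2\alpha_k)$
\item $\tau_{k+1}=\big(1+\sqrt{1+4\tau_k^2}\big)/2$
\item $\tilde\theta_{k+1}=\theta_k+\frac{\tau_k-1}{\tau_{k+1}}(\theta_k-\theta_{k-1})$
\item Optionally end the stage, and use $\theta_k$ as $\theta_0$ of the next one.
\end{enumerate}
\end{framed}
\caption{P-APG with restarts, continuation and backtracking}\label{alg}
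\end{figure}

The first lemma says that the iterates are slow to move away from any nearly optimal point.

\begin{lem}\label{fejer}
Let $u\ge0$, and suppose $\Delta_\gamma(u)\le\Delta$ for all $\gamma$. After a total of $k$ iterations of R-APG,
\begin{equation}\label{ball}
\norm{\theta_k-u}^2\le\norm u^2+2\bar\alpha k^2\Delta .
\end{equation}
Moreover, within a stage with constant step $1/L_g$, every $u\ge0$ satisfies
\begin{equation}\label{rate}
\Delta_\gamma(\theta_k)\le\Delta_\gamma(u)+2L_g\norm{\theta_0-u}^2/k^2 .
\end{equation}
\end{lem}
\begin{proof}
Consider one stage. By \cite[Lemma 2.3]{BT}, $2\alpha_k(g_\gamma(\theta)-g_\gamma(\theta_k))\le\norm{\tilde\theta_k-\theta}^2-\norm{\theta_k-\theta}^2$ for all $\theta\ge0$. Take $\theta=(1-1/\tau_k)\theta_{k-1}+u/\tau_k$, and put $\tau_0=0$, $\zeta_0=\theta_0$ and $\zeta_k=\theta_{k-1}+\tau_k(\theta_k-\theta_{k-1})$. Convexity of $\Delta_\gamma$ and $\tau_k^2-\tau_k=\tau_{k-1}^2$ give
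\[
2\alpha_k\tau_k^2\Delta_\gamma(\theta_k)+\norm{\zeta_k-u}^2\le2\alpha_k\tau_{k-1}^2\Delta_\gamma(\theta_{k-1})+\norm{\zeta_{k-1}-u}^2+2\alpha_k\tau_k\Delta_\gamma(u).
\]
The steps do not increase and the gaps are nonnegative. Summing, and using $\sum_{j\le k}\tau_j=\tau_k^2$, we bound the left side by $\norm{\theta_0-u}^2+2\alpha_1\tau_k^2\Delta_\gamma(u)$. Since $k/2\le\tau_k\le k$, this proves \eqref{rate}. Also $\theta_k$ is a convex combination of $\zeta_1,\dots,\zeta_k$, so $\norm{\theta_k-u}^2\le\norm{\theta_0-u}^2+2\bar\alpha k^2\Delta$. Adding over the stages proves \eqref{ball}.
\end{proof}

\subsection{A Chain of Affine Pieces}
We first work in a plane with coordinates $(s,z)$. \emph{Column} $m$ consists of the translates by $(100m,0)$ of the five boxes
\[
V^\pm=[0,1]\times\pm[1,2],\qquad P^\pm=[-2,-1]\times\pm[3,4],\qquad Z=[0,1]\times[-\tfrac12,\tfrac12].
\]
A \emph{chain of length $T\ge1$} consists of integers $m_0<\dots<m_{T+1}$ and points $v_t=(s_t,z_t)$ and $p_t$ in the boxes $V^\pm$ and $P^\pm$ of column $m_t$, where the sign is $(-1)^t$. Thus the $v_t$ form a zigzag, and from each corner a leg $v_tp_t$ points outward and backward. Put $d_t=m_{t+1}-m_t$, and write $p_t=v_t+(-a_t,(-1)^tb_t)$ with $a_t,b_t\in[1,3]$.

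For $0\le t\le T$ let $\beta_t$ be the absolute slope of $v_tv_{t+1}$, so that $1/(51d_t)\le\beta_t\le1/24$. The function $h_t(s,z):=(-1)^t(z-z_t)+\beta_t(s-s_t)$ vanishes at $v_t$ and $v_{t+1}$, and
\begin{equation}\label{hp}
h_t(p_t)=b_t-\beta_ta_t\in[\tfrac78,3],\qquad -h_t(p_{t+1})=b_{t+1}+\beta_ta_{t+1}\in[1,4].
\end{equation}
Define positive numbers $H_0,\dots,H_T$ and affine functions $\ell_0,\dots,\ell_{T+1}$ by
\begin{equation}\label{H}
H_0=1,\quad H_th_t(p_t)=-H_{t-1}h_{t-1}(p_t),\qquad \ell_0=0,\quad \ell_{t+1}=\ell_t+H_th_t .
\end{equation}
Let $f=\max_t\ell_t$ and $\cF_t=\{p_{t-1},v_{t-1},v_t,v_{t+1},p_{t+1}\}$. A \emph{dependence} is a vector of signed weights on finitely many points that annihilates every affine function.

\begin{lem}\label{chain}
For $0\le t\le T$ there is a dependence $\psi_t$ on $\{p_t,v_t,v_{t+1},p_{t+1}\}$ with $\norm{\psi_t}_\infty\le5$ and with weight $1/|h_t(p)|$ at $p\in\{p_t,p_{t+1}\}$. For $1\le t\le T$ the following hold.
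\begin{enumerate}
\item[(a)] $1+1/(153d_{t-1})\le H_t/H_{t-1}\le9/7$.
\item[(b)] $f=\ell_t$ on $\conv\cF_t$.
\item[(c)] The dependence $\omega_t:=\psi_{t-1}/H_{t-1}-\psi_t/H_t$ is supported on $\cF_t$.
\item[(d)] Every point in the box $Z$ of column $m_t$ is a convex combination of $\cF_t$ with all five weights at least $1/(4400(d_{t-1}+d_t))$.
\end{enumerate}
\end{lem}
\begin{proof}
By \eqref{hp}, the mean of $p_t$ and $p_{t+1}$ with the stated weights lies on the line $h_t=0$. Its abscissa is in $[s_t-3,s_{t+1}]$, so its affine coordinates with respect to $v_t,v_{t+1}$ are at most $2$ in absolute value. This gives $\psi_t$.

Part (a) follows from $H_t/H_{t-1}=(1+\beta_{t-1}a_t/b_t)/(1-\beta_ta_t/b_t)$ and $a_t/b_t\in[\frac13,3]$. Part (c) holds because the weights at $p_t$ cancel by \eqref{H}.

For (b), note that $\ell_{t+1}-\ell_{t-1}=H_th_t+H_{t-1}h_{t-1}$ vanishes on the line $v_tp_t$ and increases with $s$. For $|z|\le4$ this line stays within horizontal distance $18$ of $v_t$. So at $v_i$ and $p_i$ the difference is positive if $t<i$ and negative if $t>i$. Hence the maximum defining $f$ at these two points is attained at an index in $\{i-1,i,i+1\}$. At $v_i$ the functions with these indices agree. At $p_i$ both $\ell_{i-1}$ and $\ell_{i+1}$ exceed $\ell_i$, and they agree when both are defined. Thus $f=\ell_t$ on $\cF_t$. Since $f$ is convex and $f\ge\ell_t$, equality extends to the convex hull.

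For (d), let $x$ be the point. Since $\beta_{t-1},\beta_t\le1/24$, the triangle $v_{t-1}v_tv_{t+1}$ contains the disc of radius $1/4$ around $x$. The mean $\bar p$ of $\cF_t$ is within $110(d_{t-1}+d_t)$ of $x$. So for $a=1/(440(d_{t-1}+d_t))$ the point $x'=x+a(x-\bar p)$ lies in the triangle, and $x=(x'+a\bar p)/(1+a)$ is the required combination.
\end{proof}

Summing the $\omega_t$ gives the identity on which the lower bound rests:
\begin{equation}\label{tele}
\psi_0-\sum_{t=1}^T\omega_t=\psi_T/H_T .
\end{equation}

\subsection{Locating the Chain in a Random Design}
Let $n\ge2$. We identify design points with their indices. Let $I_1$ be the union of the first $\lfloor K/2\rfloor$ blocks and let $I_2$ be the rest. Each has at least $N/3$ elements.

We pass to a plane by projecting from $n-2$ design points. Fix a nondegenerate simplex in the interior of the ball on which the density is bounded below. Place small disjoint balls, of total probability at most $1/2$, around $n-2$ of its vertices. Let the \emph{apexes} $o_3,\dots,o_n$ be the first points of $I_1$ in these balls. W.h.p. they occur among the first $\sqrt N$ indices of $I_1$, and we condition on their indices and positions. The other points remain independent, with at most twice the original density. At least $N/4$ points in each of $I_1$ and $I_2$ keep the original law.

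Replace the $n-2$ vertices by the apexes. Take affine coordinates $x^1,\dots,x^n$ in which the resulting simplex is the standard one and $o_e$ is the $e$-th unit vector. This change of coordinates has bounded distortion. For a constant $\Lambda\ge1$ put $M=\lfloor N/\Lambda\rfloor$ and $W=100(M+1)$, and define
\[
\phi=1-\sum_{e\ge3}x^e,\qquad \pi=(s,z)=\Big(\frac{2Wx^1}{\phi},\ \frac{16x^2}{\phi}-4\Big),\qquad \chi_e=\frac{x^e}\phi\quad(e\ge3).
\]
The region $(s,z,\chi)\in[0,W]\times[-4,4]\times[0,2]^{n-2}$ lies in the simplex. On it $1\le1/\phi=1+\sum_e\chi_e\le2n$, and the original law has density of exact order $1/W$ in these coordinates. A point of the region is \emph{low} if $\chi\in[0,1]^{n-2}$ and \emph{high} if $\chi\in[1,2]^{n-2}$. For an affine function $\ell$ on the plane, $\hat\ell:=\phi\cdot(\ell\circ\pi)$ extends to an affine function on $\R^n$ that vanishes at the apexes. When $n=2$ there are no apexes, $\phi=1$, and every point of the region is both low and high.

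\begin{lem}\label{random}
Let $\rho=N^{-3/4}$ and $J=\lceil154\ln N\rceil$. For every integer $D\ge1$ there is a $\Lambda$ such that w.h.p. the design contains the following.
\begin{enumerate}
\item[(a)] Low points $v_t,p_t\in I_1$ whose images under $\pi$ form a chain of length $T^*\ge M/5$ in columns $1,\dots,M$, with $d_t=1$ for $t\le J$.
\item[(b)] For each $t$, a set $Z_t\subset I_1$ of $D$ high points with images in the box $Z$ of column $m_t$.
\item[(c)] A high point $q\in I_2$ with image in the triangle $v_0v_1p_0$ and with $0\le\hat h_0(q)\le\rho$. Every design point other than $q,v_0,v_1$ and the apexes has $|\hat h_0|\ge4\rho$.
\item[(d)] High points of $I_1$ with images inside the triangle $p_0p_1v_1$, and a probability vector $\nu$ on them with $\norm\nu_\infty\le1/D$, whose mean in the coordinates $(s,z,\chi)$ is $q$.
\end{enumerate}
\end{lem}
\begin{proof}
From each of $I_1$ and $I_2$ take a Poisson$(N/5)$ number of points having the original law. W.h.p. enough are available. This gives independent Poisson processes $\Pi_1,\Pi_2$ of intensity at least $c\Lambda$ on the region. Call a column \emph{good} if $\Pi_1$ has a low point over each of $V^\pm,P^\pm$ and $D$ high points over $Z$. Choose $\Lambda$ so that a column is good with probability at least $0.999$. In the rest of this proof constants may depend on $D$ and $\Lambda$.

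We next describe how the chain starts in columns $m,m+1$, measuring abscissas from $100m$. Suppose first that $v_0,p_0,v_1,p_1$ are the centers of their boxes. Then the segments $v_0v_1$ and $p_0p_1$ cross at $s=47$. Hence the point $q^\circ$ with $\pi(q^\circ)=\frac14v_0+\frac34v_1$ and all $\chi_e=\frac32$ is interior to $\conv\{p_0,p_1,v_1\}\times[1,2]^{n-2}$. Choose interior points $q^\circ_0,\dots,q_n^\circ$ of this set, within distance $1$ of $q^\circ$, whose simplex has $q^\circ$ in its interior. These inclusions persist when every point moves by at most a constant $r_0\in(0,1/2)$. We take $r_0$ so small that the $r_0$-balls around the $q_e^\circ$ are disjoint.

Call $m$ a \emph{start} if
\begin{itemize}
\item columns $m,\dots,m+J+1$ are good;
\item $\Pi_1$ has low points $v_0,p_0,v_1,p_1$ with images within $r_0/4$ of the four centers, and $D$ points within $r_0$ of each $q_e^\circ$;
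\item $\Pi_2$ has a point $q$ within $r_0$ of $q^\circ$ with $0\le h_0(\pi(q))\le\rho$.
\end{itemize}
The second condition and the goodness of columns $m,m+1$ hold together with probability at least $c$. Independently, the other $J$ columns are good with probability at least $0.999^J\ge cN^{-0.16}$. The line $h_0=0$ passes within $r_0/4$ of $\pi(q^\circ)$, so the third condition then has probability at least $c\rho$. Thus $m$ is a start with probability at least $cN^{-0.91}$. These events are independent for values of $m$ spaced $J+2$ apart. Hence w.h.p. there is a start $m\le M/2$, and w.h.p. at least $M/4$ of the columns beyond $M/2$ are good.

Using all good columns from $m$ on gives (a) and (b). The point $q$ is a convex combination of the means of the $n+1$ groups of $D$ points, which gives (d). The barycentric coordinates of $\pi(q)$ in $v_0v_1p_0$ are close to $(\frac14,\frac34,0)$, and the last one is nonnegative. Since $\phi\le1$, this gives the first sentence of (c).

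For the second sentence we use a union bound over $m$ and over all choices of four distinct points $v_0,v_1,q,i$ other than the apexes. Each of $v_0,v_1$ is low and over its box with probability $O(1/W)$. Given them, $q$ is positioned as above with probability $O(\rho/W)$. Also $|\hat h_0(x_i)|<4\rho$ has probability $O(\rho/W)$, because $\partial\hat h_0/\partial x^1=2W\beta_0\ge W/26$. The total is $O(MN^4\rho^2/W^4)=O(N^{-1/2})$.
\end{proof}

\subsection{Exponential Lower Bound}
We now build a response for which a short multiplier vector is almost optimal, while every accurate one is much longer.

\begin{lem}\label{plateau}
Let $n\ge2$. There are constants $r,c>0$ such that w.h.p. the following holds. For every $\sigma\in[e^{-cN},1]$ there are a response with $\norm{\bar y}\le1$ and a vector $u\ge0$ with $\norm u\le r$ such that, for all $\gamma$:
\begin{enumerate}
\item[(i)] $(y(\gamma),\xi(\gamma))=(y^*,\xi^*)=0$, and some optimal dual solution has norm at most $1$;
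\item[(ii)] $\Delta_\gamma(u)\le\sigma^2$;
\item[(iii)] if $\theta\ge0$ and $\norm\theta\le3r$, then the minimizer in \eqref{dual} has $\norm y+\gamma\norm\xi\ge\sigma N^{-4}$.
\end{enumerate}
\end{lem}
\begin{proof}
Take the configuration of Lemma~\ref{random}, with $D$ to be chosen below. Lemma~\ref{chain}(a) gives $\ln H_t\ge\sum_{i<t}1/(154d_i)$. Hence $H_J\ge N$, and by Cauchy--Schwarz $\ln H_{T^*}\ge (T^*)^2/(154M)\ge cN$. Truncate the chain at the least $T\ge1$ with $H_T\ge1/\sigma$. Then $H_T\le2/\sigma$. Put $w_t=10^6(d_{t-1}+d_t)/H_{t-1}$. Treating $t\le J$ and $t>J$ separately, we get
\begin{equation}\label{mass}
\sum_{t=1}^Tw_t\le10^6\,(2\cdot154+2M/N)\le310\cdot10^6 .
\end{equation}

\emph{Step 1: splits.} Let $j$ be a design point in the region. Let $\lambda$ be a probability vector on other such points, with $\sum_i\lambda_i\pi(i)=\pi(j)$ and $\sum_i\lambda_i\chi(i)\le\chi(j)$. The last condition is automatic when $j$ is high and $\lambda$ is supported on low points. The \emph{split} $S(j,\lambda)\ge0$ is the multiplier vector with entry $\lambda_i/\phi(i)$ in row $(i,j)$, entry $\chi_e(j)-\sum_i\lambda_i\chi_e(i)$ in row $(o_e,j)$, and zeros elsewhere. Comparing coordinates shows that
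\[
\frac{(x_j,1)}{\phi(j)}=\sum_i\lambda_i\frac{(x_i,1)}{\phi(i)}+\sum_e\Big(\chi_e(j)-\sum_i\lambda_i\chi_e(i)\Big)(o_e,1).
\]
So $\norm{S(j,\lambda)}_1=1/\phi(j)\in[1,2n]$. With $\tilde y_i:=y_i/\phi(i)-\sum_e\chi_e(i)y_{o_e}$, we also get
\begin{equation}\label{split}
A_2^TS(j,\lambda)=0,\qquad S(j,\lambda)^TA_1y=\lambda^T\tilde y-\tilde y_j\quad\text{for all }y .
\end{equation}

\emph{Step 2: two multiplier vectors.} Let $\lambda^*$ be the barycentric coordinates of $\pi(q)$ in the triangle $v_0v_1p_0$. For $i=q$ and for $i$ in the support of $\nu$, let $\bar\lambda^i$ be those of $\pi(i)$ in the triangle $p_0p_1v_1$. Then $\sum_i\nu_i\bar\lambda^i=\bar\lambda^q$. The dependences on $\{p_0,v_0,v_1,p_1\}$ form a line, so $\bar\lambda^q-\lambda^*=\kappa\psi_0$. The weight at $p_1$ shows that $0\le\kappa\le4$.

For $j\in Z_t$ let $\lambda^j$ be given by Lemma~\ref{chain}(d). Since $\norm{\omega_t}_\infty\le10/H_{t-1}$, the vector $\lambda^j-\kappa\omega_t/w_t$ is again a probability vector on $\cF_t$ with mean $\pi(j)$. Define
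\begin{align*}
U^*&=S(q,\lambda^*)+\sum_{t=1}^T\frac{w_t}D\sum_{j\in Z_t}S(j,\lambda^j),\\
U&=S(q,\nu)+\sum_i\nu_iS(i,\bar\lambda^i)+\sum_{t=1}^T\frac{w_t}D\sum_{j\in Z_t}S\Big(j,\lambda^j-\frac{\kappa\omega_t}{w_t}\Big).
\end{align*}
Let $\bar y=-A_1^TU^*$, and let $u$ be the cross part of $U$. By \eqref{mass}, $\norm{U^*}_1$ and $\norm{\bar y}_1$ are $O(1)$. Also $\bar y_q=1/\phi(q)\ge1$. The pair $(0,U^*)$ satisfies the optimality conditions of \eqref{qp} and of every regularized problem. So all these problems have solution $0$, and the cross part of $U^*$ is dual optimal by \eqref{full}.

Splits from different points have disjoint supports. The split $S(q,\nu)$ has no apex entries, by Lemma~\ref{random}(d), and $\norm\nu\le D^{-1/2}$. Hence $\norm U\le2n(2+\sum_tw_t)D^{-1/2}$. By \eqref{mass} we can fix $D$, depending only on $n$, so that $\norm u\le r:=1/(16\sqrt n)$.

By \eqref{split} and \eqref{tele}, $(U-U^*)^TA_1y=\kappa\,\psi_T^T\tilde y/H_T$ for all $y$. Therefore $\norm{\bar y+A_1^TU}=O(\sigma)$. Since $A_2^TU=0$ and $g^*_\gamma=\frac12\norm{\bar y}^2$, inequality \eqref{full} yields
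\[
\Delta_\gamma(u)\le\tfrac12\norm{\bar y+A_1^TU}^2=O(\sigma^2).
\]

\emph{Step 3: accurate multipliers are long.} Let $\hat\eta=(\hat y,\hat\xi)$ consist of values and subgradients of the convex function $\max_t\hat\ell_t$ at the design points, so that $A\hat\eta\ge0$. Each $\hat h_t$ has coefficients $O(N)$, whence $\norm{\hat\eta}=O(N^{5/2}/\sigma)$. For $y=\hat y$ we have $\tilde y=f\circ\pi$ on the region. Every split in $U^*$ takes place within some $\conv\cF_t$, so Lemma~\ref{chain}(b) and \eqref{split} give $\bar y^T\hat y=0$.

Put $h=\hat h_0=\hat\ell_1$. Since $\pi(q)\in\conv\cF_1$, we may take $\hat\xi_q=\nabla h$. Since $\hat\ell_0=0$, row $(i,q)$ of $A\hat\eta$ is then at least $h(x_i)_-:=\max\{-h(x_i),0\}$.

Let $\theta\ge0$, take $(y,\xi)$ and $\Theta$ as in \eqref{kkt}, and put $E=\norm y+\gamma\norm\xi$ and $m=\sum_i\Theta_{iq}$. Suppose that
\begin{equation}\label{small}
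E\le\min\{1/2,\ \rho/(6\norm{\hat\eta})\}.
\end{equation}
From \eqref{kkt} we obtain $m\ge\bar y_q-y_q\ge1/2$, and
\begin{align*}
\sum_i\Theta_{iq}h(x_i)_-&\le\Theta^TA\hat\eta=y^T\hat y+\gamma\xi^T\hat\xi\le E\norm{\hat\eta},\\
\sum_i\Theta_{iq}h(x_i)&=m\,h(x_q)-\gamma\hat\xi_q^T\xi_q\le m\rho+E\norm{\hat\eta}.
\end{align*}
Thus $\sum_i\Theta_{iq}|h(x_i)|\le m\rho+\rho/2\le2m\rho$. By Lemma~\ref{random}(c), at least half of the sum $m$ comes from the $n$ indices $v_0,v_1,o_3,\dots,o_n$. These lie in $I_1$ while $q\in I_2$, so the corresponding entries belong to $\theta$. It follows that $\norm\theta\ge1/(4\sqrt n)>3r$. Hence $\norm\theta\le3r$ makes \eqref{small} fail, and then $E\ge c\sigma N^{-13/4}$.

Finally, multiply $\bar y$, $r$ and all multipliers by a small constant. Since $Q_1$ is a cone, minimizers scale by this constant and gaps by its square. This gives (i)--(iii) for large $N$.
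\end{proof}

We can now state the main result of this paper.

\begin{thm}\label{main}
Let $n\ge2$. There is a constant $c>0$ such that w.h.p. the random design has the following two properties.
\begin{enumerate}
\item[(a)] $\mu_\gamma\le e^{-cN}$ for all $\gamma\in(0,1]$.
\item[(b)] For every $\epsilon\in[e^{-cN},N^{-4}]$ there is a response with $\norm{\bar y}\le1$, with $\xi^*=0$, and with an optimal dual solution of norm at most $1$, on which every run of R-APG$(\bar\alpha)$ satisfies
\[
\norm{y_k-y^*}+\gamma\norm{\xi_k-\xi^*}\ge\epsilon\quad\text{and}\quad\Delta_\gamma(\theta_k)\ge\frac{\epsilon^2}4
\qquad\text{for all }k\le\frac{c}{N^4\epsilon\sqrt{\bar\alpha}} .
\]
Here $k$ is the total number of iterations and $\gamma$ is the current parameter.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{plateau}(iii) and \eqref{sc}, every optimal dual solution has norm greater than $3r$, so it is at distance at least $2r$ from $u$. Hence $\mu_\gamma\le\sigma^2/(2r^2)$, and the smallest admissible $\sigma$ gives (a).

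For (b) take $\sigma=N^4\epsilon$. If $\bar\alpha k^2\sigma^2\le r^2$, then \eqref{ball} gives $\norm{\theta_k}\le(1+\sqrt3)r<3r$. The first inequality is now Lemma~\ref{plateau}(iii), and the second follows from \eqref{sc}.
\end{proof}

For P-APG we have $\bar\alpha=1/L_g\le\gamma/N$. Taking $\epsilon^2=5\delta$, a $\delta$-optimal dual solution therefore requires at least $N^{-4}(\gamma\delta)^{-1/2}$ iterations, while $O(\sqrt N(\gamma\delta)^{-1/2})$ suffice by \eqref{rate}. Taking $\epsilon=e^{-cN}$, the number of iterations is exponential even when $\bar\alpha=e^{cN}$. Since $\Delta_\gamma(0)\le1/2$, any contraction factor for dual gradient ascent that is valid for all responses, such as the one in \cite[Remark 1]{CM}, is at least $1-e^{-\Omega(N)}$.

Figure~\ref{alg} omits two features of the method in~\cite{AW14}, and neither affects (b). The first is a projection onto a ball $\norm\theta\le B_\theta$. If the ball contains $u$, then Lemma~\ref{fejer} is unchanged. Otherwise $\norm{\theta_k}\le r$ throughout. The second is the dualization of the redundant constraints $y\ge0$. To cover it, add $1$ to every response and replace $y$ by $y-\mathbf1$ in Step 3. The extra multipliers only strengthen the inequalities there, because $\hat y\ge0$.

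\subsection{The Exact Exponent for P-APG}
We return to the unmodified method and to the error in the fitted values alone. For a given design let
\[
\mathcal E_k:=\inf_{0<\gamma\le1}\ \sup_{\norm{\bar y}\le1}\ \norm{y_k-y^*},
\]
where $y_k$ is the output of P-APG after $k$ iterations.

\begin{thm}\label{exponent}
Let $n\ge2$. There are constants $b,c>0$ such that w.h.p.
\[
N^{-b}k^{-2/3}\le\mathcal E_k\le N^bk^{-2/3}\qquad\text{for all }N^b\le k\le e^{cN}.
\]
\end{thm}
\begin{proof}
\emph{Upper bound.} By a union bound, w.h.p. each design point is at distance at least $N^{-n-2}$ from the affine hull of any $n$ others. So for each $j$, any $n$ or fewer of the vectors $x_i-x_j$ form a matrix with least singular value $N^{-O(1)}$.

Hoffman's bound~\cite{Hof,PVZ} states that the distance from $\zeta$ to a nonempty polyhedron $\{B\zeta\le d\}$ is at most $\norm{(B\zeta-d)_+}/\min_I\sigma_{\min}(B_I)$, where $I$ ranges over linearly independent sets of rows. Let $R(y)$ be the least norm of a $\xi$ for which $(y,\xi)$ is feasible. Applying the bound to each $\xi_j$ shows that $R$ is $N^{O(1)}$-Lipschitz where it is finite. Since $R(0)=0$ and $\norm{y^*}\le1$, we have $\norm{\xi(\gamma)}\le\norm{\xi^*}\le N^{O(1)}$. Adding the optimality conditions of the two problems, as in \cite[Lemma 1]{AW14}, gives
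\[
\norm{y(\gamma)-y^*}^2\le\gamma\,\xi(\gamma)^T(\xi^*-\xi(\gamma))\le\gamma\norm{\xi(\gamma)}\big(R(y^*)-R(y(\gamma))\big).
\]
Hence $\norm{y(\gamma)-y^*}\le N^{O(1)}\gamma$.

An optimal multiplier $\Theta$ has $\norm{A^T\Theta}^2\le2F_\gamma(0)\le1$. Pairing $A^T\Theta$ with the values and gradients of $\norm x^2$ gives $\sum_{i,j}\Theta_{ij}\norm{x_i-x_j}^2=O(\sqrt N)$, so $\norm\Theta\le N^{O(1)}$. By \eqref{sc} and \eqref{rate}, there is a constant $a\ge0$ with
\begin{equation}\label{opt}
\norm{y_k-y(\gamma)}\le N^a/(k\sqrt\gamma).
\end{equation}
The choice $\gamma=k^{-2/3}$ proves the upper bound.

\emph{Lower bound when $\gamma^{3/2}k\ge2N^{a+2}$.} Let $\bar y_i$ be the first coordinate of $x_i$ divided by $\sqrt N$. Then $y^*=\bar y$, and w.h.p. the entries of $\bar y$ have range at least $c/\sqrt N$. Either $\norm{y(\gamma)-\bar y}\ge c/(4\sqrt N)$, or the entries of $y(\gamma)$ have range at least $c/(2\sqrt N)$. In the second case feasibility forces $\norm{\xi(\gamma)}^2=\Omega(1/N)$, while optimality over a cone gives
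\[
\gamma\norm{\xi(\gamma)}^2=y(\gamma)^T(\bar y-y(\gamma))\le2\norm{\bar y-y(\gamma)} .
\]
In both cases $\norm{y(\gamma)-y^*}\ge\gamma N^{-2}$. With \eqref{opt} we get $\norm{y_k-y^*}\ge\frac12\gamma N^{-2}\ge\frac12N^{-2}k^{-2/3}$.

\emph{Lower bound when $\gamma^{3/2}k<2N^{a+2}$.} If $b$ is large, then $\gamma\le N^{-9}$. Use Lemma~\ref{plateau} with $\sigma=\min\{1,r\sqrt{L_g}/k\}$, which is admissible for $k\le e^{cN}$. As in Theorem~\ref{main}, $\norm{y_k}+\gamma\norm{\xi_k}\ge\sigma N^{-4}$. Applying \eqref{rate} with an optimal solution and with $0$ gives $\Delta_\gamma(\theta_k)\le\min\{2L_g/k^2,1/2\}=O(\sigma^2)$. By \eqref{sc}, $\gamma\norm{\xi_k}=O(\sqrt\gamma\,\sigma)=O(\sigma N^{-9/2})$. Therefore $\norm{y_k-y^*}\ge\frac12\sigma N^{-4}$. Finally $\sigma\ge\min\{1,r/(k\sqrt\gamma)\}\ge N^{-O(1)}k^{-2/3}$.
\end{proof}

\subsection{The Univariate Case}
The last result shows that the assumption $n\ge2$ is necessary.

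\begin{thm}\label{line}
Let $n=1$. W.h.p. $\mu_\gamma\ge N^{-O(1)}$ for all $\gamma\in(0,1]$. Consequently, for every response with $\norm{\bar y}\le1$ and every $\delta\le1/2$, P-APG with periodic restarts reaches $\Delta_\gamma\le\delta$ in $N^{O(1)}\gamma^{-1/2}\log(1/\delta)$ iterations.
\end{thm}
\begin{proof}
Relabel so that $x_1<\dots<x_N$. W.h.p. all spacings are at least $N^{-3}$. Let $A_{ij}$ denote row $(i,j)$ of $A$. For $i>j$,
\[
A_{ij}=\sum_{m=j}^{i-1}\frac{(x_i-x_m)A_{m+1,m}+(x_i-x_{m+1})A_{m,m+1}}{x_{m+1}-x_m},
\]
and the reflected formula holds for $i<j$. Thus $A=PG$, where $G$ consists of the rows with $|i-j|=1$. The matrix $P\ge0$ contains the identity in those rows, and its nonzero entries lie in $[1/(2N^3),2N^3]$. The matrix $G$ has a right inverse of norm $N^{O(1)}$: set $y_1=\xi_1=0$, recover $\xi$ from $(A_{m+1,m}+A_{m,m+1})\eta=(\xi_{m+1}-\xi_m)(x_{m+1}-x_m)$, and then recover $y$ from $A_{m+1,m}\eta$.

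Given $\theta\ge0$, take $\Theta$ as in \eqref{kkt}, and let $\Theta^*$ be an optimal multiplier for all rows. By \eqref{sc}, $\norm{A^T(\Theta-\Theta^*)}^2\le2\Delta_\gamma(\theta)$. Hence
\[
e:=\norm{P^T(\Theta-\Theta^*)}_\infty\le N^{O(1)}\sqrt{\Delta_\gamma(\theta)} .
\]
Let $\Theta'=(\Theta-2N^3e\mathbf1)_+$. Each entry of $P^T\Theta'$ is either zero or at least $e$ below the same entry of $P^T\Theta$. So $P^T\Theta'\le P^T\Theta^*$. Increase the entries of $\Theta'$ with $|i-j|=1$ until equality holds. The resulting vector has the same image under $A^T$ as $\Theta^*$, so its cross part is optimal by \eqref{full}. It lies within $N^{O(1)}e$ of $\Theta$, which proves the bound on $\mu_\gamma$.

By \eqref{rate}, a stage of at least $\sqrt{8L_g/\mu_\gamma}$ iterations halves the gap, and the initial gap is at most $1/2$.
\end{proof}

\section{Conclusion}
In this paper we showed that a random design does not make the dual of convex regression well conditioned once $n\ge2$. For worst-case responses, the sublinear behavior of P-APG lasts for exponentially many iterations, and restarts, continuation and backtracking with polynomially bounded steps do not remove it. Up to polynomial factors, the error of the unmodified method in this range is $k^{-2/3}$.

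The hard responses depend on the design. Multiplied by a fair random sign, they are bounded and centered noise around $f_0=0$, as assumed in~\cite{AW14}, but their entries are not independent. Whether independent noise restores a polynomial bound remains open. The lower bound also does not apply to interior point or Newton-type methods, or to active set methods that solve their subproblems exactly.

\end{document}
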